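# Competitive Diffusion in Tipping Markets: When Does the Quality–Seeding Equilibrium Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fazeli, Ajorlou and Jadbabaie showed that two firms dividing fixed budgets between product quality and seeding in a network of $n$ agents have a unique pure Nash equilibrium when network effects are weak. We ask whether it survives when the gain $w$ of the agents' best response exceeds one, so that the market tips. We take equal budgets and a primitive influence matrix with second eigenvalue modulus $\rho$.

The answer is not monotone in the discount factor $\delta$. Suppose $w\rho^2<1$. For all but finitely many $\delta\in(w^{-2},w^{-1/2})$, there is no pure equilibrium when the budget lies in one of $n$ explicit unit intervals. For $\delta<w^{-2}$ and for $\delta>w^{-1/2}$, if centralities are distinct, there is exactly one symmetric local equilibrium. For $\delta>w^{-1/2}$ it can fail to exist as soon as $w\rho^2>1$. On large complete graphs with suitable budgets, both thresholds are also sharp for global Nash equilibria. Finally, if eigenvector centralities are distinct and every agent has at least two neighbors, the game has a unique Nash equilibrium, which is pure, provided $w$ is close to one and the firms are sufficiently patient.

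## I. Introduction

Markets for messaging applications and social platforms often end with one product serving nearly everyone. A small lead attracts consumers, whose choices attract more consumers. A firm entering such a market can seek a lead by building a better product or by giving the product to influential people, and it must decide how to divide its budget between the two.

Fazeli, Ajorlou and Jadbabaie [1] modeled this decision as a constant-sum game. They proved that the game has a unique pure equilibrium, in which firms seed the agents whose Katz–Bonacich centrality exceeds a threshold. To keep the dynamics linear, they imposed a condition that limits the gain $w$ of an agent's best response to at most $1/2$. Every lead obtained by seeding then fades.

In this paper we keep their utilities, actions and payoffs, and take $w>1$. Leads now grow until consumption reaches its bounds, and payoffs are no longer concave. One might expect the pure equilibrium to disappear for good when $\delta w$ reaches one, where the centralities of [1] diverge. In fact it disappears earlier, and later it returns. For equal budgets and a primitive network with distinct centralities and $w\rho^2<1$, Theorem 1 gives the following picture.

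| Discount factor | Symmetric local equilibrium |
|---|---|
| $\delta<w^{-2}$ | Unique, given by the formula of [1] |
| $w^{-2}<\delta<w^{-1/2}$, with finitely many exceptions | None, and no pure Nash equilibrium, for budgets in $n$ explicit unit intervals |
| $\delta>w^{-1/2}$ | Unique, independent of $\delta$, and determined by eigenvector centrality |

The two thresholds have a common source. Let $\gamma=\log(1/\delta)/\log w$. A displacement $x$ from the tipping point reaches saturation at a time whose discount weight is of order $x^\gamma$. Moving an amount $\epsilon$ away from the best split of the budget wastes an amount of order $\epsilon^2$. When $\gamma>1$, a deviating firm can gain order $\epsilon^\gamma$ because saturation caps its losses, and this beats the waste if $\gamma<2$. When $\gamma<1$, the waste tips the market against the firm and costs order $\epsilon^{2\gamma}$. This beats a temporary gain of order $\epsilon$ if $\gamma<1/2$.

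Proposition 1 shows that the constant in $w\rho^2<1$ cannot be increased in the last row. Theorems 2 and 3 allow arbitrary deviations, on complete graphs and on generic networks with $w$ and $\delta$ near one. In Example 1, the pure Nash equilibrium of a fixed market disappears and reappears as only $\delta$ changes.

The closest work after [1] obtains pure equilibria in other models. Siami, Ajorlou and Jadbabaie [2] use linear dynamics with a spectral bound that keeps centralities finite. Mei and Bullo [3] find a unique stage equilibrium in a seeding–quality game with different dynamics. Karmakar [4] studies rival cascades without a quality decision, finds that Perron weights govern seeding above the epidemic threshold, and proves pure existence where payoffs are concave. Tipping has a long history in economics [5], [6], and eigenvector centrality is known to decide the direction of opinion cascades [7]. The exponent $\gamma$ is the usual Hölder exponent of discounted control problems [8]. Our spectral condition has the form of the Kesten–Stigum condition for branching processes [9]. Ball [10] found a related failure of equilibrium when political candidates value both policy and winning. To our knowledge, the window $(w^{-2},w^{-1/2})$ and the role of $w\rho^2$ in the existence of equilibrium are new.

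## II. The Spread Dynamics with Saturation

We recall the model of [1]. The influence matrix $G=(g_{ij})$ is row stochastic with zero diagonal. Agent $i$ consumes $x_i\in[0,1]$ of product $a$ and $1-x_i$ of product $b$. Its utility from product $a$ is
$$q_a\Big(\alpha x_i-\beta x_i^2+x_i\sum_j g_{ij}x_j\Big),\qquad 0<\beta\le\alpha,$$
where $q_a$ is the quality. Its utility from product $b$ has the same form with $q_b$ and $1-x$. In each period every agent maximizes the sum, given its neighbors' previous consumption.

Put $y_i=2x_i-1$ and
$$w=\frac1{2\beta},\qquad \kappa=\frac{1+2(\alpha-\beta)}{2\beta}\ge w,\qquad r=\frac{q_a-q_b}{q_a+q_b}.$$
The utility is a concave quadratic in $x_i$, so
$$y(t+1)=\operatorname{sat}\big(wGy(t)+\kappa r\mathbf 1\big),\tag{1}$$
where $\operatorname{sat}$ truncates each entry to $[-1,1]$. Write $y=y(0)$ and $z=(y,r)$. The discounted consumptions of the two products are $\frac n{2(1-\delta)}\pm\frac12\Phi(z)$, where $0<\delta<1$ and
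$$\Phi(z)=\sum_{t\ge0}\delta^t\mathbf 1^Ty(t).$$
The function $\Phi$ is continuous and odd. The condition imposed in [1] is $w+\kappa\le1$, under which truncation never occurs. We replace it by the following.

**Assumption 1.** The gain satisfies $w>1$, and $G$ is primitive.

Let $\pi$ be the eigenvector centrality, defined by $\pi^TG=\pi^T$ and $\pi^T\mathbf 1=1$. Let $\rho<1$ be the largest modulus of the other eigenvalues, and put $R_t=G^t-\mathbf 1\pi^T$. We use the sup norm and its operator norm, and write $|z|=\|y\|+|r|$. Inequalities between vectors and scalars are entrywise. Constants may depend on the parameters of the game, but not on $z$ or $t$.

Define
$$A=\frac\kappa{w-1},\qquad \tau=-Ar,\qquad T(z)=\pi^Ty-\tau .$$
The argument of $\operatorname{sat}$ in (1) equals $\tau\mathbf 1+wG(y(t)-\tau\mathbf 1)$. Thus $\tau$ is the tipping level and $T$ is the displacement from it. Without truncation the trajectory would be
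$$\hat y(t)=w^tT\mathbf 1+f(t),\qquad f(t)=\tau\mathbf 1+w^tR_ty.\tag{2}$$
For every $\mu\ge1$ with $\mu>w\rho$ we have $\|f(t)\|\le C\mu^t|z|$. If $\delta w\rho<1$, we can therefore define the linear functional $B(z)=\sum_t\delta^t\mathbf 1^Tf(t)$. If $\delta w<1$, the untruncated payoff is
$$L(z)=B(z)+\frac{nT(z)}{1-\delta w}=v^Ty+\Lambda r,\tag{3}$$
where $v=(I-\delta wG^T)^{-1}\mathbf 1$ is the centrality of [1] and $\Lambda=\frac{n\delta\kappa}{(1-\delta)(1-\delta w)}$.

We first record two comparisons.

**Lemma 1.**

(a) If $y(t)\le\tau-a$ with $a\ge0$, then $y(t+j)\le\max(-1,\tau-w^ja)$ for all $j\geq0$. The symmetric statement holds above $\tau$.

(b) Let $N\le\infty$ be the first time that $\hat y$ has an entry below $-1$. Then $y(t)\le\hat y(t)$ for $t<N$. If $N$ is finite, then $y(N)\le\max(\hat y(N),-1)$.

*Proof.* Both parts follow by induction, since the update is monotone and $\operatorname{sat}(u)\le\max(u,-1)$. In (a), note that $\tau\ge-1$. ∎

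The basic payoff of a displacement $x$ is the odd function $\phi(x)=\sum_{t\ge0}\delta^t\operatorname{sat}(w^tx)$. Recall that $\delta=w^{-\gamma}$.

**Lemma 2.** As $x\downarrow0$, we have $\phi(x)\asymp x^\gamma$ if $\gamma<1$, and $\phi(x)\asymp x\log(1/x)$ if $\gamma=1$. If $\gamma>1$, then
$$\frac x{1-\delta w}-\phi(x)=\sum_t\delta^t(w^tx-1)^+\asymp x^\gamma .$$

*Proof.* Let $N$ be the first time with $w^Nx\ge1$, so that $\delta^N\asymp x^\gamma$. Then $\phi(x)=x\sum_{t<N}(\delta w)^t+\delta^N/(1-\delta)$, which gives the first two claims. The last sum is $O(\delta^N)$, and its term $t=N+1$ is at least $\delta^{N+1}(w-1)$. ∎

The next lemma transfers these estimates to the network.

**Lemma 3.**

(a) We have $|\Phi(z)-\Phi(z')|\le C\phi(|z-z'|)$.

(b) If $\gamma>1$, then $\Phi(z)=L(z)+O(|z|^\gamma)$. If $\delta w\rho<1$, then $\Phi(z)=B(z)+o(|z|)$ as $z\to0$ with $T(z)=0$.

(c) Fix $\nu\in(0,1)$ with $w^\nu>w\rho$ and $\nu\ne\gamma$. As $\zeta=|z||T|^{-\nu}\to0$,
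$$\Phi(z)=n\phi(T)+O(\zeta|T|^\gamma)+\begin{cases}B(z),&\nu<\gamma,\\0,&\nu>\gamma.\end{cases}$$

*Proof.* (a) Since $\operatorname{sat}$ is 1-Lipschitz, the trajectories differ at time $t$ by at most $\min(2,Cw^t|z-z'|)$.

(b) In both cases $\|\hat y(t)\|\le C\mu^t|z|$ for some $\mu\in(1,1/\delta)$. No truncation occurs before the first $N$ with $C\mu^N|z|>1$. The payoffs of $y(\cdot)$ and $\hat y(\cdot)$ thus differ by at most
$$n\sum_{t\ge N}\delta^t(1+C\mu^t|z|)=O(\delta^N)=O\big(|z|^{\log(1/\delta)/\log\mu}\big).$$
The exponent exceeds one, and in the first case we may take $\mu=w$.

(c) By oddness assume $T>0$. Since $T=O(|z|)$, the limit forces $z\to0$. Put $\mu=w^\nu$, and let $N$ be the first time with $w^NT\ge1/2$. Then $\delta^N\asymp T^\gamma$ and $\mu^N|z|\asymp\zeta$, so $\|f(t)\|=O(\zeta)$ for $t\le N$.

For small $\zeta$ there is no truncation before $N$, and $y(N)\ge1/4$ while $|\tau|\le1/8$. By Lemma 1(a), both $y(t)$ and $\operatorname{sat}(w^tT)\mathbf 1$ equal $\mathbf 1$ after a bounded number of further steps. During those steps they differ by $O(\zeta)$, because the update is Lipschitz. Hence
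$$\Phi(z)-n\phi(T)=\sum_{t<N}\delta^t\mathbf 1^Tf(t)+O(\zeta\delta^N).$$
If $\delta\mu<1$, the sum is $B(z)+O((\delta\mu)^N|z|)$. If $\delta\mu>1$, it is $O((\delta\mu)^N|z|)$. Finally, $(\delta\mu)^N|z|\asymp\zeta T^\gamma$. ∎

## III. Equilibrium Budget Allocation

Only the ratio of the qualities matters, so we choose units in which a full seed and a unit of quality each cost one. A firm with budget $K$ chooses a seeding vector $s\in[0,1]^n$ and obtains quality $q=K-\mathbf 1^Ts$. As in [1], quality must be at least a small floor $\underline q>0$. The initial state is $y=s_a-s_b$. Firm $a$ maximizes $\Phi$ and firm $b$ minimizes it. Both budgets equal $K$ unless stated otherwise.

**Definition 1.** A strategy is an *equilibrium strategy* if no strategy earns $\Phi>0$ against it. It is a *local equilibrium strategy* if no sufficiently close strategy does.

The game is symmetric and zero-sum. Its pure Nash equilibria are therefore exactly the pairs of equilibrium strategies.

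Assign to agent $i$ the threshold
$$\theta_i=\begin{cases}\Lambda/(2v_i),&\delta w<1,\\ A/(2\pi_i),&\delta w\ge1,\end{cases}$$
and order the agents so that $\theta_1\le\dots\le\theta_n$. Throughout, the floor satisfies $\underline q<\min(K,\theta_1)$.

**Definition 2.** A strategy $s$ with quality $q$ is a *threshold strategy* if $s_i=1$ whenever $\theta_i<q$ and $s_i=0$ whenever $\theta_i>q$.

The budget constraint for such a strategy reads
$$q+\#\{i:\theta_i<q\}\le K\le q+\#\{i:\theta_i\le q\}.$$
It has exactly one solution $q$, and $q\ge\min(K,\theta_1)$. So a threshold strategy exists, and it is unique if the thresholds are distinct. For $\delta w<1$ this is the formula in Corollary 1 of [1]. The total seeding is fractional exactly when $K$ lies in one of the disjoint intervals
$$I_l=(\theta_l+l-1,\ \theta_l+l),\qquad l=1,\dots,n.$$
These are the budgets at which additional money goes to seeding.

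Put $H=L/\Lambda$ if $\gamma>1$ and $H=T/A$ if $\gamma\le1$. In both cases $H(z)=r+\sum_iy_i/(2\theta_i)$.

**Lemma 4.** If firm $b$ plays $s$ with quality $q$ and firm $a$ plays $s+y$, then
$$H(z)=\sum_i\Big(\frac1{2\theta_i}-\frac1{2q}\Big)y_i-\frac{r^2}{1-r}.\tag{4}$$
If $s$ is a threshold strategy, every term is nonpositive. If in addition at most one agent has $\theta_i=q$, then $H(z)\le-c|z|^2$ for some $c>0$.

*Proof.* With $\epsilon=\mathbf 1^Ty$ we have
$$r=-\frac{\epsilon}{2q-\epsilon},\qquad\frac\epsilon{2q}=-\frac r{1-r},\tag{5}$$
which gives (4). The signs follow from Definition 2. Under the last hypothesis, $-H\ge c'(r^2+\sum_{i\ne j}|y_i|)$ for some agent $j$. Since $|y_j|\le2K|r|+\sum_{i\ne j}|y_i|$, the bound follows. ∎

### A. Effect of Patience on Firms' Decisions

For $\delta w\rho<1$, and with $e_l$ the $l$-th unit vector, define
$$b_l=B(e_l,-\pi_l/A)=\frac{n\pi_l}{1-\delta}+\sum_t(\delta w)^t\mathbf 1^TR_te_l .$$
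This is a rational function of $\delta$ with value $1$ at $\delta=0$. Hence the set $E$ of discount factors at which some $b_l$ vanishes is finite. On a balanced graph, where $G$ is doubly stochastic, $b_l=1/(1-\delta)$ and $E$ is empty.

**Theorem 1.** Under Assumption 1 and with equal budgets, the following hold.

(i) Every local equilibrium strategy is a threshold strategy.

(ii) Suppose $w^{-2}<\delta<w^{-1/2}$, $\delta w\rho<1$ and $\delta\notin E$. If $K\in I_1\cup\dots\cup I_n$, there is no local equilibrium strategy, and hence no pure Nash equilibrium. On a balanced graph this holds for all $K\in(\theta_1,\theta_1+n)$.

(iii) Suppose that either $\delta<w^{-2}$, or $\delta>w^{-1/2}$ and $w\rho^2<1$. If at most one agent's threshold equals the quality of the threshold strategy, then that strategy is the unique local equilibrium strategy. Every other nearby strategy strictly loses against it.

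The condition $\delta w\rho<1$ in (ii) is automatic for $\delta\le1/w$. It holds throughout the window if $w\rho^2<1$.

*Proof.* (i) If $s$ is not a threshold strategy, some agent has either $\theta_i<q$ and $s_i<1$, or $\theta_i>q$ and $s_i>0$. By (4), there are arbitrarily small feasible deviations $y=\epsilon e_i$ with $H\ge c|\epsilon|$.

If $\gamma>1$, Lemma 3(b) gives $\Phi=\Lambda H+O(|\epsilon|^\gamma)>0$. If $\gamma\le1$, then $T$ is positive and of order $|\epsilon|$. Lemma 3(c), with any admissible $\nu$, gives
$$\Phi=n\phi(T)+O(|\epsilon|)+o(|\epsilon|^\gamma),$$
which is positive by Lemma 2.

(ii) Here $1/2<\gamma<2$. By (i) it suffices to defeat each threshold strategy $s$. Its total seeding is fractional, so some agent $l$ has $0<s_l<1$ and $\theta_l=q$. The deviation $y=\epsilon e_l$ is feasible for small $\epsilon$ of either sign, and gives
$$z_\epsilon=\epsilon d+O(\epsilon^2),\qquad d=\Big(e_l,-\frac1{2\theta_l}\Big).$$

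Suppose $1/2<\gamma\le1$. Then $T(d)=0$ and $B(d)=b_l\ne0$. By Lemmas 2 and 3(a), $\Phi(z_\epsilon)-\Phi(\epsilon d)=o(\epsilon)$, because $2\gamma>1$. Lemma 3(b) then gives $\Phi(z_\epsilon)=\epsilon b_l+o(\epsilon)$. One sign of $\epsilon$ is profitable.

Suppose $1<\gamma<2$. Then $L(d)=0$. If also $T(d)=0$, then $d=(e_l,-\pi_l/A)$, and (3) gives $b_l=0$, which is excluded. So we can choose the sign of $\epsilon$ to make $T=T(z_\epsilon)$ negative and of order $|\epsilon|$. By (3) and Lemma 3(c),
$$\Phi(z_\epsilon)=L(z_\epsilon)+n\Big(\frac{|T|}{1-\delta w}-\phi(|T|)\Big)+o(|\epsilon|^\gamma).$$
The first term is $O(\epsilon^2)$. The second is positive and of order $|\epsilon|^\gamma$, so the deviation is profitable.

On a balanced graph all thresholds coincide, and $T(d)$ and $B(d)$ do not depend on $l$. We may then use any agent with $s_l<1$ when $\epsilon>0$, and any agent with $s_l>0$ when $\epsilon<0$.

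(iii) Lemma 4 gives $H\le-c|z|^2$. If $\gamma>2$, then $\Phi=\Lambda H+O(|z|^\gamma)<0$ for small $z\ne0$.

If $\gamma<1/2$ and $w\rho^2<1$, choose $\nu\in(\gamma,1/2)$ with $w^\nu>w\rho$. Since $T=AH$, we have $\zeta=O(|z|^{1-2\nu})\to0$. Lemmas 2 and 3(c) give $\Phi=n\phi(T)+o(|T|^\gamma)<0$. In both cases the threshold strategy is unique, so uniqueness follows from (i). ∎

The failure of equilibrium does not depend on exact equality of the budgets.

**Corollary 1.** Under the hypotheses of Theorem 1(ii), there is no pure Nash equilibrium for any budgets $(K_a,K_b)$ sufficiently close to $(K,K)$.

*Proof.* Payoffs are continuous, and the action sets are compact and vary continuously with the budgets. A sequence of pure equilibria with budgets tending to $(K,K)$ would have a subsequence converging to a pure equilibrium at $(K,K)$. ∎

### B. Effect of Network Mixing on Firms' Decisions

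A deviation of size $\epsilon$ displaces the market as a whole by order $\epsilon^2$, and this grows at rate $w$. It can also separate two communities by order $\epsilon$, and this grows at rate $w\rho$. When $w\rho^2>1$, the second effect saturates first and the deviating firm can keep the larger community.

**Proposition 1.** Let $w>1$ and $w^{-1/2}<\rho<1$. There are a primitive network with second eigenvalue modulus $\rho$ and distinct $\pi_i$, and an index $l$, such that no local equilibrium strategy exists for any $\delta>w^{-1/2}$ and $K\in I_l$.

*Proof.* Take two groups of sizes $n_1>n_2$, large enough that $a_k=\frac{1+\rho}{2(n_k-1)}<1/w$. An agent in group $k$ gives weight $a_k$ to each other member of its group. It gives weight $(1-\rho)p_j/2$ to each agent $j$ of the other group, where $p>0$ sums to one on each group.

Let $\chi$ equal $1$ on the first group and $-1$ on the second. Then $G\chi=\rho\chi$. Modulo the span of $\mathbf 1$ and $\chi$, the matrix acts on group $k$ as $-a_k$, so the remaining eigenvalues are $-a_1$ and $-a_2$. For $j$ in group $k$,
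$$\pi_j=\frac{2a_k+(1-\rho)p_j}{4(1+a_k)},$$
and these numbers are distinct for generic $p$. Let $\psi$ be the left eigenvector for $\rho$ with $\psi^T\chi=1$, and choose $l$ with $\psi_l\ne0$.

For $K\in I_l$, deviate from the threshold strategy by $\epsilon e_l$, with $x=\epsilon\psi_l>0$. Put $\mu=w\rho>\sqrt w$. Since $T=O(x^2)$, (2) gives
$$\hat y(t)=x\mu^t\chi+O(x+x^2w^t).$$
Let $N$ be the first time with $x\mu^N\ge1/2$. Then $x^2w^N\asymp(w/\mu^2)^N\to0$ as $x\to0$, so there is no truncation before $N$.

The sequence $\operatorname{sat}(x\mu^t)\chi$ solves (1) with $r=0$, and reaches $\chi$ a bounded number of steps after $N$. During those steps $y(t)$ stays within $o(1)$ of it. Afterwards $y(t)=\chi$, because $\operatorname{sat}(\mu\chi+o(1))=\chi$. Therefore
$$\Phi\ge\tfrac12(n_1-n_2)\delta^N-C\sum_{t<N}\delta^t(x+x^2w^t)-o(\delta^N).$$
Since $\delta w>\delta\mu>1$, the sum is $O(\mu^{-N}+\delta^Nx^2w^N)=o(\delta^N)$. Thus $\Phi>0$ for small $x$. Theorem 1(i) excludes every other strategy. ∎

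## IV. Local Versus Global Equilibrium

Theorem 1(iii) considers only small deviations. We now allow all deviations.

### A. Complete Graphs

Let $n\geq3$ and $g_{ij}=1/(n-1)$ for $i\ne j$. Put
$$\omega=w\rho=\frac w{n-1},\qquad D=\frac{\kappa\delta}{1-\delta}.$$
All agents have the threshold $\theta=\frac n2\min(D,A)$. The *uniform strategy* is the threshold strategy that seeds all agents equally.

**Theorem 2.** Consider the complete graph with $w>1$ and equal budgets.

(a) If $\omega\le1$, $w^{-2}<\delta<w^{-1/2}$ and $\theta<K<\theta+n$, there is no pure Nash equilibrium.

(b) If $\delta<w^{-2}$ or $\delta>w^{-1/2}$, then for every sufficiently large $n$ there is an $\eta>0$ such that the uniform strategy is an equilibrium strategy for $\theta+n-\eta<K<\theta+n$.

(c) If $\alpha=\beta$, $2\le w\le4$, $\omega\le1/4$ and $\delta\ge w^{-1/2}$, the uniform strategy is an equilibrium strategy for every budget.

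By (b), neither end of the window in Theorem 1(ii) can be moved outward, for any $\alpha$ and $\beta$.

*Proof.* Part (a) is a case of Theorem 1(ii). For the rest, assume $\omega<1$, and let $y$ be a deviation from the uniform strategy with mean $m$.

The entries of $y$ differ by at most one. So the entries of $\hat y(t)$ differ by at most $\omega^t$, and their mean is $\tau+w^tT$. Put $M=1+\tau-\omega$, and suppose that $T\le0$ and $M\ge0$. At the time $N$ of Lemma 1(b) we have $y(N)\le-1+\omega\le\tau$, and by Lemma 1(a) the bound $-1+\omega$ persists. Hence
$$\frac{\Phi}n\le\sum_t\delta^t\big(\tau-\min(w^t|T|,M)\big).\tag{6}$$
We write $r=-x$ when $r<0$. In part (b), a deviation can add less than $\eta$ to the total seeding, so $x=O(\eta)$ by (5).

*Patient firms.* Let $\delta\ge w^{-1/2}$ and $\omega\le1/(1+A)$. The latter holds in (c), where $A\le2$. Lemma 4 gives $T\le-Ar^2/(1-r)$.

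If $r\ge0$, then $-1\le m=T-Ar\le-Ar/(1-r)$, so $r\le1/(1+A)$. Thus $M\ge0$ and $\tau\le0$, and (6) gives $\Phi\le0$.

If $r=-x<0$, then $\tau=Ax$ and $|T|\ge T_0=Ax^2/(1+x)$. By (6) it suffices to show that
$$Ax\le(1-\delta)\sum_t\delta^t\min(w^tT_0,M).\tag{7}$$
The sum is at least $(1-\omega)\phi(T_0)\asymp x^{2\gamma}$. For $\gamma<1/2$ this proves (7) for small $x$, which is the patient case of (b).

For (c), the right side of (7) is a discounted average of a nondecreasing sequence, so it is nondecreasing in $\delta$. We may therefore take $\delta=w^{-1/2}$. If $J$ is the first time with $w^JT_0\ge M$, the right side equals
$$T_0\delta^{1-J}+M\delta^J-\delta T_0\ \ge\ 2\sqrt{\delta T_0M}-\delta T_0 .$$
Put $p=x/(1+x)\in[0,1/2]$. After squaring, the inequality $Ax+\delta T_0\le2\sqrt{\delta T_0M}$ becomes
$$A(1-\delta p)^2\le4\delta(1-\omega)(1-p).$$
Here $A=1/(1-\delta^2)$ and $\omega\le1/4$, so it suffices that
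$$(1-\delta p)^2\le3\delta(1-\delta^2)(1-p).$$
The left side minus the right side is convex in each variable separately. It is thus enough to check the four corners $p\in\{0,\frac12\}$, $\delta\in\{\frac12,\frac1{\sqrt2}\}$. They give $1\le\frac98$, $1\le\frac3{2\sqrt2}$, $\frac9{16}\le\frac9{16}$ and $(1-\frac1{2\sqrt2})^2\le\frac3{4\sqrt2}$. This proves (c).

*Impatient firms.* Let $\delta<w^{-2}$ and $\theta<K<\theta+n$. By (4) and (5), $m=-Dr/(1-r)$ and $L=-\Lambda r^2/(1-r)$. Also $D<A/(w+1)$, so $A-D>\kappa w/(w^2-1)>1$. Therefore
$$\omega_0=(w-1)\Big(\frac A{1+D}-1\Big)>0,$$
and we take $n$ large enough that $\omega\le\omega_0$.

If $r\ge0$, then $r=|m|/(D+|m|)\ge|m|/(1+D)$, so $(w-1)T\ge\omega_0|m|$. For $t\ge1$ the mean of $\hat y(t)$ is
$$m+(w^t-1)T\ge-(1-\omega)|m|\ge-1+\omega .$$
Thus $\hat y(t)\ge-1$ at all times, and Lemma 1(b) gives $\Phi\le L\le0$.

If $r=-x<0$, then $-Ax\le T<0$ and $M\ge1-\omega$. So (6) gives
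$$\Phi\le-\frac{\Lambda x^2}{1+x}+n\sum_t\delta^t(w^tAx-M)^+.\tag{8}$$
The sum is $O(x^\gamma)$ by Lemma 2. Since $\gamma>2$, we have $\Phi<0$ for small $x$, which completes (b). ∎

**Example 1.** Take the complete graph with $n=16$, $\alpha=\beta=1/4$ and $K=17.5$. Then $w=A=2$ and $\omega=2/15$.

- For $\delta=1/9$, quality $2$ with total seeding $15.5$, spread uniformly, is an equilibrium strategy. Indeed, $\omega_0=3/5$, $x\le1/7$ and $M=13/15+2x$. The terms $t\le2$ in (8) vanish. Using $(u-M)^+\le u^2/(4M)$ for the others gives $\Phi/n\le-\frac9{32}x^2+\frac{15}{13}\cdot\frac{64}{405}x^2<0$.
- For $1/4<\delta<1/\sqrt2$, we have $16/3<\theta\le16$, and there is no pure Nash equilibrium.
- For $\delta\ge1/\sqrt2$, quality $16$ with total seeding $1.5$, spread uniformly, is an equilibrium strategy.

### B. Generic Networks

The return of the equilibrium does not require a dense or symmetric network.

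**Theorem 3.** Let $G$ be primitive, with distinct $\pi_i$ and with $g=\max g_{ij}<1$. There is a $w_0>1$, depending only on $G$, with the following property. Let $1<w<w_0$, let $\alpha\geq\beta$ and the common budget $K$ be arbitrary, and let $s^*$ be the threshold strategy for $\theta_i=A/(2\pi_i)$. Then every other strategy loses the entire market against $s^*$ in finite time. Moreover, for all $\delta$ sufficiently close to one, $(s^*,s^*)$ is the unique Nash equilibrium, even among mixed strategies.

*Proof.* Put $\Delta=\min_{i\ne j}|\pi_i-\pi_j|$ and $a=(1-g)/4$, and define $\eta$ by $\eta+2\eta/\Delta=a$. Choose $w_0>1$ with $w_0\rho<1$. Then choose $t_0\ge1$, and finally decrease $w_0$, so that
$$w_0^t\|R_t\|\le\eta/4\quad(t\ge t_0),\qquad 2(w_0^{t_0}-1)\le\eta/4 .$$

Consider a deviation $z\ne0$ from $s^*$. By Lemma 4, $T\le-c|z|^2$. We claim that, for a constant $C$ independent of $z$ and $\delta$,
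$$y(t)\le C|z|\ \text{ for all }t,\qquad y(t)=-\mathbf 1\ \text{ whenever }w^t|T|\ge C.\tag{9}$$

*Case 1: $T\le-\eta$.* Here $|z|$ is bounded below, so the first claim is immediate. Put $\xi(t)=y(t)-\tau\mathbf 1$. Since $\xi(t)\ge-1-\tau$,
$$\xi(t+1)\le\max\big(wG\xi(t),-1-\tau\big)\le\max\big(wG\xi(t),G\xi(t)\big).$$
Also $\xi(0)\le2$, because $\tau>\pi^Ty\ge-1$. By induction $\xi(t)\le2w^t$, and so $\xi(t+1)\le G\xi(t)+2(w-1)w^t$. Iterating,
$$\xi(t_0)\le T+\|R_{t_0}\|+2(w^{t_0}-1)\le T/2 .$$
Lemma 1(a) gives the second claim.

*Case 2: $-\eta<T<0$.* By (4), $\sum_i|\pi_i-A/(2q)|\,|y_i|<\eta$. Apart from at most one agent $j$, all the coefficients are at least $\Delta/2$. Hence $\sum_{i\ne j}|y_i|\le2\eta/\Delta$ and $\|Gy\|\le g+2\eta/\Delta$. It follows that $\|G^ty\|\le1-3a$ for $t\ge1$, and that $|\tau|\le|\pi^TGy|+\eta\le1-3a$.

Let $N$ be the time in Lemma 1(b), which is finite because $T<0$. The identity $\hat y(t)=G^ty+(w^t-1)(G^ty-\tau\mathbf 1)$ shows that $N>t_0$. For $t\ge t_0$, the entries of $\hat y(t)$ lie within $a$ of $\tau+w^tT$. Therefore
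$$w^{N-1}|T|\le2,\qquad y(N)\le-1+2a\le\tau-a .$$
Lemma 1(a) gives the second claim, and also $y(t)\le\tau\le A|z|$ for $t\ge N$. For $t<N$ we have $y(t)\le\hat y(t)\le f(t)\le C|z|$, since $w\rho<1$. This proves (9).

Now let $N'$ be the first time with $w^{N'}|T|\ge C$. Then $w^{N'}=O(|z|^{-2})$, and (9) gives
$$\frac{1-\delta}n\Phi\le\min\big(C|z|-\delta^{N'},\ 1-2\delta^{N'}\big).$$
For $\delta\ge w^{-1/4}$ we have $\delta^{N'}\ge c'|z|^{1/2}$. The first bound is then negative for $|z|\le z_0$, where $z_0>0$ is independent of $\delta$. For $|z|>z_0$ the time $N'$ is uniformly bounded, so the second bound is negative once $\delta$ is close to one.

Thus $s^*$ strictly beats every other strategy. The game has value zero, and every optimal mixed strategy must be concentrated on $s^*$. ∎

**Remark 1.** Under the assumptions of [1], the thresholds $\Lambda/(2v_i)$ tend to infinity as $\delta\to1$. Sufficiently patient firms with a given budget then buy only quality. In Theorem 3 the thresholds do not depend on $\delta$, and arbitrarily patient firms seed whenever $K>A/(2\max_i\pi_i)$.

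## V. Conclusion

We studied the quality–seeding game of [1] with equal budgets in a market that tips. On primitive networks with $w\rho^2<1$, pure equilibrium fails for an explicit set of budgets at all but finitely many discount factors in $(w^{-2},w^{-1/2})$. With distinct centralities, a unique local equilibrium strategy exists on each side of this window. Complete graphs show that both ends of the window are sharp for Nash equilibria. Networks with two communities show that the spectral condition is sharp for the return of the equilibrium.

We proved global existence only in the settings of Theorems 2 and 3. We have not described the mixed equilibria inside the window, the endpoints on general networks, or the part of the window where $\delta w\rho\ge1$. Existence under substantially unequal budgets also remains open.
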